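\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}

\begin{document}

\title{A short convergence proof for the outer reflected forward-backward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} The outer reflected forward-backward splitting algorithm finds a zero of $A+B+C$, where $A$ is maximally monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is $\beta$-cocoercive. We give a short, self-contained proof of the convergence theorem of Yu, Zong and Tang for this algorithm. The idea is to measure progress by the forward-backward residual rather than by the difference of consecutive iterates. The descent estimate then takes one completed square and one use of Young's inequality. It has no free parameters, and the passage to the limit needs no product space. The proof covers every step size $0<\lambda<2\beta/(6\beta L+1)$, a range that strictly contains the original one. The larger range carries over to composite monotone inclusions.

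\medskip
\noindent\textbf{Key words}: Monotone inclusions; Outer reflected forward-backward splitting; Cocoercive operator; Weak convergence.

\section{Introduction}

Many models in imaging and learning lead to a sum of monotone operators, some of which are accessible through their resolvents and others by direct evaluation. This paper concerns the following problem of that kind.

\medskip
\textbf{Problem 1.} On a real Hilbert space $H$, we are given a maximally monotone operator $A:H\to2^H$, a monotone $L$-Lipschitz operator $B:H\to H$, and a $\beta$-cocoercive operator $C:H\to H$, with $L,\beta>0$. The task is to
\begin{equation}\label{problem}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx.
\end{equation}

For $B=0$, the standard method is forward-backward splitting \cite{LM,Passty},
\begin{equation}\label{fb}
x_{k+1}=J_{\lambda A}(x_k-\lambda Cx_k),\qquad 0<\lambda<2\beta .
\end{equation}
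For $C=0$, one can use Tseng's method \cite{Tseng}, which evaluates $B$ twice per iteration, or the reflected methods of Malitsky and Tam \cite{MT} and of Cevher and V\~u \cite{CV}, which evaluate it once. Extensions of these methods to \eqref{problem} appear in \cite{BD,MT,CV}. Another method for $C=0$ is the shadow Douglas--Rachford algorithm of Csetnek, Malitsky and Tam \cite{CMT},
\begin{equation}\label{sdr}
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k)-\lambda(Bx_k-Bx_{k-1}),\qquad 0<\lambda<\tfrac1{3L}.
\end{equation}

Yu, Zong and Tang \cite{YZT} combined \eqref{fb} and \eqref{sdr} into the outer reflected forward-backward splitting (ORFBS) algorithm
\begin{equation}\label{orfbs}
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k)-\lambda(Bx_k-Bx_{k-1}).
\end{equation}
Their main result \cite[Theorem 3.1]{YZT} states that, if \eqref{problem} is solvable, then $x_k\rightharpoonup x$, $Bx_k\rightharpoonup Bx$ and $\sum_k\|Cx_k-Cx\|^2<+\infty$ for some solution $x$, provided that
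\begin{equation}\label{old}
0<\lambda<(2\beta-\varepsilon_2)\varepsilon_1,\qquad
\lambda\le(3-\varepsilon_3)\varepsilon_2,\qquad
\lambda L<\frac12-\varepsilon_1-\frac1{\varepsilon_3}
\end{equation}
for some $\varepsilon_1>0$, $\varepsilon_2\in(0,2\beta)$ and $\varepsilon_3\in(2,3)$. Rold\'an \cite[Proposition 3.5]{Roldan} later proved the weak convergence of $\{x_k\}$ under the weaker condition
\begin{equation}\label{roldan}
\frac23-\Big(2L+\frac1\beta\Big)\lambda-\frac{L^2\lambda^3}{\beta}>0 .
\end{equation}
A version of \eqref{orfbs} with nonlinear kernels and momentum is studied in \cite{QGZT}.

The proofs in \cite{YZT} and \cite{Roldan}, which are the closest earlier work, both follow \cite{CMT}. They expand a monotonicity inequality in terms of $x_{k+1}-x_k$, regroup it by three identities, and bound the remaining cross terms by four separate estimates. They then identify weak cluster points through a maximally monotone operator on $H\times H$.

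Our purpose is to give a simpler proof. We keep the auxiliary sequence $a_k=x_k+\lambda Bx_{k-1}$ of \cite{CMT}, but base all estimates on its increment, which is exactly minus the forward-backward residual at $x_k$. Monotonicity of $A$, monotonicity of $B$ and cocoercivity of $C$ then give a single inequality for this residual, in which the reflected term does not appear. The reflected term contributes just one inner product, and one use of Young's inequality absorbs it.

Section 2 contains the notation and an elementary closedness lemma. Section 3 proves the convergence theorem and compares the argument with earlier ones. Section 4 treats composite monotone inclusions, and Section 5 concludes.

\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, $I$ for the identity, and $\rightharpoonup$ and $\to$ for weak and strong convergence. For $A:H\to2^H$, we set $\gra A=\{(x,u)\mid u\in Ax\}$ and $\zer A=\{x\mid 0\in Ax\}$. Our terminology is that of \cite{BC}.

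\begin{definition}
An operator $A:H\to2^H$ is \emph{monotone} if $\langle x-y,u-v\rangle\ge0$ for all $(x,u),(y,v)\in\gra A$. It is \emph{maximally monotone} if, in addition, every pair $(x,u)$ satisfying this inequality for all $(y,v)\in\gra A$ lies in $\gra A$. In that case, for $\lambda>0$, the \emph{resolvent} $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$ \cite{Minty}.
\end{definition}

\begin{definition}
An operator $T:H\to H$ is \emph{$L$-Lipschitz} if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in H$. It is \emph{$\beta$-cocoercive} if $\langle x-y,Tx-Ty\rangle\ge\beta\|Tx-Ty\|^2$ for all $x,y\in H$. A $\beta$-cocoercive operator is monotone and $\beta^{-1}$-Lipschitz.
\end{definition}

The next lemma is a special case of a known closedness principle for pairs of monotone operators, which underlies the weak convergence of the Douglas--Rachford shadow sequence; see Svaiter \cite{Svaiter} and Bauschke \cite{Bauschke}. We prove it directly from the definitions. The last step is Minty's classical argument.

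\begin{lemma}\label{closed}
Let $A:H\to2^H$ be maximally monotone, and let $F:H\to H$ be monotone and Lipschitz. Suppose that
\[
x_n\rightharpoonup x,\qquad r_n\to0,\qquad r_n-Fx_n\in A(x_n-r_n).
\]
Then $-Fx\in Ax$ and $Fx_n\rightharpoonup Fx$.
\end{lemma}

\begin{proof}
The sequence $\{Fx_n\}$ is bounded, so it suffices to show that each of its weak cluster points $u$ satisfies $-u\in Ax$ and $u=Fx$. Pass to a subsequence with $Fx_n\rightharpoonup u$. For $(y,v)\in\gra A$ and $z\in H$, monotonicity gives
\[
0\le\langle x_n-r_n-y,\;r_n-Fx_n-v\rangle+\langle x_n-z,\;Fx_n-Fz\rangle .
\]
The two terms $\mp\langle x_n,Fx_n\rangle$ cancel, and the terms containing $r_n$ tend to $0$. The rest is affine and continuous in $(x_n,Fx_n)$, so in the limit
\[
0\le\langle x-y,-u-v\rangle+\langle x-z,u-Fz\rangle .
\]
Taking $z=x$, we get $-u\in Ax$ by maximality. We may therefore take $(y,v)=(x,-u)$ and $z=x+t(u-Fx)$ with $t>0$. This gives $\langle u-Fx,u-Fz\rangle\le0$, and letting $t\downarrow0$ yields $u=Fx$.
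\end{proof}

\section{Main algorithm and convergence analysis}

In the setting of Problem 1, let $0<\lambda<1/L$, let $x_0,x_{-1}\in H$, and let $\{x_k\}$ be generated by \eqref{orfbs}. Put
\[
q=\lambda L,\qquad \gamma=\frac{\lambda}{2\beta},\qquad \delta=1-\gamma-\frac{2q}{1-q},\qquad S=I+\lambda B .
\]
For $k\ge0$, define the residual, the reflected term and the auxiliary point by
\[
r_k=x_k-J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k),\qquad
e_k=\lambda(Bx_k-Bx_{k-1}),\qquad
a_k=Sx_k-e_k .
\]
Then \eqref{orfbs} reads $x_{k+1}=x_k-r_k-e_k$. Since $a_{k+1}=x_{k+1}+\lambda Bx_k$ and $B$ is $L$-Lipschitz, it follows that
\begin{equation}\label{rec}
a_{k+1}=a_k-r_k,\qquad \|e_{k+1}\|\le q\,\|r_k+e_k\| .
\end{equation}
By the definition of the resolvent,
\begin{equation}\label{incl}
r_k-\lambda(B+C)x_k\in\lambda A(x_k-r_k).
\end{equation}

\begin{lemma}\label{descent}
For $x\in\zer(A+B+C)$, set $V_k(x)=\|a_k-Sx\|^2+\frac1q\|e_k\|^2$. Then, for all $k\ge0$,
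\begin{equation}\label{lyap}
V_{k+1}(x)+\delta\|r_k\|^2+\gamma\|r_k-2\beta(Cx_k-Cx)\|^2\le V_k(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $b_k=Bx_k-Bx$ and $c_k=Cx_k-Cx$. Comparing \eqref{incl} with $-\lambda(B+C)x\in\lambda Ax$ gives
\[
\langle r_k-\lambda b_k-\lambda c_k,\;x_k-x-r_k\rangle\ge0 .
\]
Since $\langle b_k,x_k-x\rangle\ge0$, $\langle c_k,x_k-x\rangle\ge\beta\|c_k\|^2$ and $x_k-x+\lambda b_k=Sx_k-Sx$, we obtain
\begin{equation}\label{key}
\begin{aligned}
2\langle r_k,Sx_k-Sx\rangle
&\ge2\|r_k\|^2-2\lambda\langle r_k,c_k\rangle+2\lambda\beta\|c_k\|^2\\
&=(2-\gamma)\|r_k\|^2+\gamma\|r_k-2\beta c_k\|^2 .
\end{aligned}
\end{equation}
As $a_{k+1}=a_k-r_k$ and $a_k=Sx_k-e_k$, this yields
\begin{equation}\label{one}
\begin{aligned}
\|a_{k+1}-Sx\|^2
&=\|a_k-Sx\|^2-2\langle r_k,Sx_k-Sx\rangle+2\langle r_k,e_k\rangle+\|r_k\|^2\\
&\le\|a_k-Sx\|^2-(1-\gamma)\|r_k\|^2-\gamma\|r_k-2\beta c_k\|^2+2\langle r_k,e_k\rangle .
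\end{aligned}
\end{equation}
By \eqref{rec} and Young's inequality $2\langle r_k,e_k\rangle\le\frac{q}{1-q}\|r_k\|^2+\frac{1-q}{q}\|e_k\|^2$,
\begin{equation}\label{two}
\begin{aligned}
\frac1q\|e_{k+1}\|^2+2\langle r_k,e_k\rangle
&\le q\|r_k\|^2+q\|e_k\|^2+2(1+q)\langle r_k,e_k\rangle\\
&\le\frac{2q}{1-q}\|r_k\|^2+\frac1q\|e_k\|^2 .
\end{aligned}
\end{equation}
The sum of \eqref{one} and \eqref{two} is \eqref{lyap}.
\end{proof}

\begin{theorem}\label{main}
In the setting of Problem 1, assume that $\zer(A+B+C)\neq\emptyset$ and that
\begin{equation}\label{step}
0<\lambda<\frac1L,\qquad \frac{\lambda}{2\beta}+\frac{2\lambda L}{1-\lambda L}<1 .
\end{equation}
This holds if $0<\lambda<2\beta/(6\beta L+1)$, and in particular under \eqref{old}. Then, for any $x_0,x_{-1}\in H$, the sequence generated by \eqref{orfbs} satisfies, for some $x\in\zer(A+B+C)$,

\emph{(i)} $\sum_{k=0}^{+\infty}\|Cx_k-Cx\|^2<+\infty$;

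\emph{(ii)} $x_k\rightharpoonup x$;

\emph{(iii)} $Bx_k\rightharpoonup Bx$.
\end{theorem}

\begin{proof}
Condition \eqref{step} says that $0<q<1$ and $\delta>0$. The bound $\lambda<2\beta/(6\beta L+1)$ says that $3q+\gamma<1$, which gives $q<\frac13$ and $\delta\ge1-\gamma-3q>0$. Under \eqref{old} we have $\gamma<\varepsilon_1$ and $q<\frac16-\varepsilon_1$, so $3q+\gamma<1$.

(i) Let $x$ be any solution. By \eqref{lyap}, $\{V_k(x)\}$ is nonincreasing, hence convergent, and both $\{r_k\}$ and $\{r_k-2\beta(Cx_k-Cx)\}$ are square summable. So is their difference, which proves (i) for every solution $x$.

(ii) By the monotonicity of $B$, we have $\|Sy-Sz\|\ge\|y-z\|$ for all $y,z\in H$. Since $\{V_k(x)\}$ is bounded, so are $\{a_k\}$, $\{e_k\}$ and $\{Sx_k\}$, and therefore $\{x_k\}$. Since $r_k\to0$, \eqref{rec} gives $\limsup\|e_k\|\le q\limsup\|e_k\|$, so $e_k\to0$.

Suppose that $x_{k_n}\rightharpoonup\bar x$. By \eqref{incl}, Lemma \ref{closed} applies to $\lambda A$ and $F=\lambda(B+C)$. Thus $\bar x$ is a solution and $(B+C)x_{k_n}\rightharpoonup(B+C)\bar x$. Since $Cx_k\to C\bar x$ by (i), we get
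\begin{equation}\label{cluster}
Bx_{k_n}\rightharpoonup B\bar x,\qquad\text{and hence}\qquad a_{k_n}\rightharpoonup S\bar x .
\end{equation}
We finish with Opial's argument \cite{Opial}. If $\hat x$ is another weak cluster point of $\{x_k\}$, then
\[
V_k(\bar x)-V_k(\hat x)=2\langle a_k,S\hat x-S\bar x\rangle+\|S\bar x\|^2-\|S\hat x\|^2
\]
converges. By \eqref{cluster}, its limits along the two subsequences differ by $2\|S\hat x-S\bar x\|^2$. Hence $S\hat x=S\bar x$, and so $\hat x=\bar x$. The bounded sequence $\{x_k\}$ thus has a single weak cluster point, which is a solution, and (ii) follows.

(iii) Apply \eqref{cluster} to the whole sequence.
\end{proof}

\begin{remark}
The sequence $\{a_k\}$, and the plan of adding a multiple of a squared increment to $\|a_k-Sx\|^2$, come from \cite{CMT}. Completing a square to handle a cocoercive term is standard; see, for example, \cite{MBG}. What differs from \cite{YZT,Roldan} is the choice of $r_k$ as the basic quantity. Substituting $r_k=(x_k-x_{k+1})-e_k$ splits each of $\langle r_k,c_k\rangle$, $\langle r_k,e_k\rangle$ and $\|r_k\|^2$ into several terms, which those proofs must then regroup and estimate separately. Keeping $r_k$ intact removes this work and loses less in the constants, as Table \ref{tab} shows. In the limit argument, Lemma \ref{closed} takes the place of the operator on $H\times H$, the theorem on maximality of sums, and the resolvent of $B$.

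\begin{table}[htbp]
\small\centering
\caption{Step sizes for \eqref{orfbs}, with $q=\lambda L<1$ and $\gamma=\lambda/(2\beta)$.}\label{tab}
\smallskip
\begin{tabular}{c|c|c|c}
\hline
Result & Condition & Bound as $L\to0$ & Bound as $\beta\to+\infty$\\
\hline\hline
\cite[Theorem 3.1]{YZT} & \eqref{old}, which forces $6q+6\gamma<1$ & at most $\beta/3$ & at most $1/(6L)$\\
\hline
\cite[Proposition 3.5]{Roldan} & $3q+3\gamma(1+q^2)<1$ & $2\beta/3$ & $1/(3L)$\\
\hline
Theorem \ref{main} & $3q+\gamma(1-q)<1$ & $2\beta$ & $1/(3L)$\\
\hline
\end{tabular}
\end{table}
\end{remark}

\begin{remark}
A fixed point explanation of \eqref{orfbs} was left open in \cite[Remark 3.2]{YZT}. The variables above suggest one, although the proof does not use it. Let
\[
T=I-J_{\lambda B}+J_{\lambda A}(2J_{\lambda B}-I-\lambda CJ_{\lambda B})
\]
be the operator of Davis and Yin \cite{DY}. Since $J_{\lambda B}Sx_k=x_k$, we have $r_k=(I-T)Sx_k$, and so
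\[
a_{k+1}=a_k-(I-T)(a_k+e_k).
\]
Thus ORFBS is the Davis--Yin iteration with its residual evaluated at a perturbed point. Inequality \eqref{key} is a form of their averagedness estimate for $T$, and \eqref{two} shows that the residuals control the perturbation. For $C=0$, the link with the Douglas--Rachford operator is the starting point of \cite{CMT}.
\end{remark}

\section{Applications}

The step-size range \eqref{step} also applies to the composite problem of \cite[Section 4]{YZT}. We use the product space reformulation given there, which goes back to \cite{CP}.

\medskip
\textbf{Problem 2.} Take $A,B,C$ as in Problem 1 and $z\in H$. For $i=1,\dots,m$, take a real Hilbert space $G_i$, a point $g_i\in G_i$, a bounded linear operator $L_i:H\to G_i$, and maximally monotone operators $B_i,D_i,C_i$ on $G_i$. Assume that $D_i^{-1}:G_i\to G_i$ is $\nu_i$-Lipschitz and that $C_i^{-1}:G_i\to G_i$ is $\mu_i$-cocoercive, with $\nu_i,\mu_i>0$. Writing $B_i\Box D_i\Box C_i=(B_i^{-1}+D_i^{-1}+C_i^{-1})^{-1}$, we seek a primal-dual solution $(x,v_1,\dots,v_m)$ of
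\begin{equation}\label{pd}
z-\sum_{i=1}^mL_i^*v_i\in Ax+Bx+Cx,\qquad v_i\in(B_i\Box D_i\Box C_i)(L_ix-g_i),\quad i=1,\dots,m.
\end{equation}

\begin{theorem}
Assume that \eqref{pd} has a solution and that \eqref{step} holds with $L$ and $\beta$ replaced by
\[
\overline L=\max\{L,\nu_1,\dots,\nu_m\}+\Big(\sum_{i=1}^m\|L_i\|^2\Big)^{1/2},\qquad
\overline\beta=\min\{\beta,\mu_1,\dots,\mu_m\}.
\]
Choose $x_k$ and $v_{i,k}$ arbitrarily for $k=-1,0$. Write $s_k=Bx_k+\sum_iL_i^*v_{i,k}$ and $t_{i,k}=D_i^{-1}v_{i,k}-L_ix_k$, and iterate
\begin{equation}\label{pdalg}
\left\{
\begin{aligned}
x_{k+1}&=J_{\lambda A}\big(x_k-\lambda(s_k+Cx_k-z)\big)-\lambda(s_k-s_{k-1}),\\
v_{i,k+1}&=J_{\lambda B_i^{-1}}\big(v_{i,k}-\lambda(t_{i,k}+C_i^{-1}v_{i,k}+g_i)\big)-\lambda(t_{i,k}-t_{i,k-1}),\quad i=1,\dots,m.
\end{aligned}\right.
\end{equation}
Then $(x_k,v_{1,k},\dots,v_{m,k})$ converges weakly to a solution of \eqref{pd}.
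\end{theorem}

\begin{proof}
On $H\oplus G_1\oplus\dots\oplus G_m$, with $v=(v_1,\dots,v_m)$, define
\begin{align*}
\mathbf A(x,v)&=(Ax-z)\times\textstyle\prod_i(B_i^{-1}v_i+g_i),\\
\mathbf B(x,v)&=\big(Bx+\textstyle\sum_iL_i^*v_i,\;(D_i^{-1}v_i-L_ix)_i\big),\\
\mathbf C(x,v)&=\big(Cx,\;(C_i^{-1}v_i)_i\big).
\end{align*}
Block by block, $\mathbf A$ is maximally monotone and $\mathbf C$ is $\overline\beta$-cocoercive. The operator $\mathbf B$ is the sum of a monotone block-diagonal operator with Lipschitz constant $\max\{L,\nu_1,\dots,\nu_m\}$ and a skew linear operator of norm at most $(\sum_i\|L_i\|^2)^{1/2}$. It is therefore monotone and $\overline L$-Lipschitz. The zeros of $\mathbf A+\mathbf B+\mathbf C$ are the solutions of \eqref{pd}, and \eqref{pdalg} is \eqref{orfbs} for these three operators. Theorem \ref{main} applies.
\end{proof}

\section{Conclusions and future works}

Written in terms of the forward-backward residual, the convergence analysis of ORFBS reduces to the two estimates \eqref{one} and \eqref{two} and an elementary limit argument. This proves all three conclusions of \cite[Theorem 3.1]{YZT}, on a step-size range that recovers the ranges of both \eqref{fb} and \eqref{sdr} as limiting cases. Two questions remain.

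(i) The exact step-size range. We do not claim that \eqref{step} is optimal when both $B$ and $C$ are present. Can it be enlarged?

(ii) Variable step sizes. The operator $S$ depends on $\lambda$, so \eqref{lyap} does not telescope when $\lambda$ changes. Is there a comparably short analysis with a line search?

\end{document}
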